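# Smooth Penalty Functions and Optimal Approximation of Nonconvex Quadratic Programs over Symmetric Convex Bodies

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We use smooth penalty functions to determine how well an indefinite quadratic form can be maximized over an origin-symmetric convex body that is known only through the values of its norm. If the squared norm has smoothness constant $\kappa$, a randomized polynomial-time method comes within a factor $(1+\eta)\kappa$ of the global optimum. For fixed $\kappa$ and $\eta$, any method that beats $(1-\eta)\kappa$ needs exponentially many evaluations.

For every modulus of smoothness, specified up to a factor of four, we find the best possible factor up to an absolute constant, for budgets of evaluations ranging from a fixed polynomial to an exponential in the dimension. The method attaining this factor solves expensive subproblems. A polynomial-time version loses at most one logarithm against the polynomial budget.

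For symmetric hyperbolic constraints of degree $d$, we also show that a path of local minimizers of the barrier function of order $\alpha$, $1\le\alpha\le\ln d$, has worst-case factor of order exactly $\alpha d^{1/(\alpha+1)}$.

## 1. Introduction

The convergence of penalty methods to a global solution is classically proved for global minimizers of the penalized objective [8], while computation supplies only local ones. Poore [22] observed that local minimizers nevertheless serve well in practice, and proposed continuation along the penalty path as a global optimization technique. He also showed that, in Lootsma's classification [16], the nonsingularity of his Expanded Lagrangian System singles out the penalty functions of order one. Later work described the bifurcations of the path [12]. These results do not say how far from the global optimum such a method can end, which penalty function is best in this respect, or whether some other method could do better.

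We answer these questions for the problem

$$
q^*=\max\{q(x)\mid x\in K\},\qquad K=\{x\in\mathbb R^n:\|x\|\le1\},\tag{1.1}
$$

where $q$ is any quadratic form, $\|\cdot\|$ is any norm, and $n\ge2$. We assume $q^*>0$, since otherwise the origin is optimal. A point $x\in K$ *attains the factor* $\gamma$ if $q(x)\ge q^*/\gamma$.

The principal known guarantees come from convex relaxations built for particular bodies. They give logarithmic factors for boxes, intersections of centered ellipsoids and matrix norm constraints [7, 19, 23]. For the $\ell_p$ ball, $p\ge2$, they give a factor of order $p$, which is optimal unless P = NP [11, 14].

The closest work is that of Bhattiprolu, Lee and Naor [3]. They reduce (1.1), for norms of type 2, to a separation problem for an auxiliary set of matrices, and they solve that problem for several families of norms. They also show that a bounded type 2 constant does not by itself make (1.1) tractable. For arbitrary $K$ and *convex* $q$, Brieden et al. [6] showed that the best factor with polynomially many oracle calls has order $n/\ln n$. For indefinite $q$ one may replace $K$ by an ellipsoid, but the roundings known to be computable then lose about $n^2$.

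Our results involve only the smoothness of the norm. For a function $F$ put

$$\Delta_yF(x)=\tfrac12\big(F(x+y)+F(x-y)\big)-F(x).$$

Taking $F=\|\cdot\|^2$, define the modulus and the constant of smoothness by

$$
\rho(t)=\sup\{\Delta_yF(x):\|x\|\le1,\ \|y\|\le t\},\qquad \kappa=\sup_{t>0}\rho(t)/t^2\in[1,\infty].
$$

For $\beta\ge1$ let

$$
D(\beta)=\rho(t)/t^2,\quad\text{where }\rho(t)=1/\beta .\tag{1.2}
$$

A single family of smooth penalty functions, computable from values of the norm, yields the factor $\min\{(1+\eta)\kappa,\,50D(n)\}$ in randomized polynomial time. No relaxation or description of $K$ is needed, and the factor is $O(n)$ for every body. The constant $\kappa$ is the exact threshold between polynomially and exponentially many evaluations. With $e^k$ evaluations and unrestricted arithmetic, $C\ln n\le k\le n$, the best factor on a smoothness class has order $D(n/k)$. This extends the theorem of [6] to indefinite forms and to every modulus of smoothness.

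Several ingredients have precedents. Second-order conditions give global bounds for low-rank semidefinite programs in [18]. Walks along eigenvectors of a Hessian occur in [20, 24], and the control of martingales by smoothness is central to [21]. Our lower bounds refine the hidden-direction argument of [6].

Section 2 treats local minimizers and the classical barrier functions. The general penalty function is constructed in Section 3 and used in Section 4. In Section 5 we prove that other methods cannot do better. Section 6 contains examples, and Section 7 discusses what remains open.

## 2. Local Minimizers and the Order of a Barrier Function

In this section we show how smoothness turns local information into a global bound. The device is to test the second-order condition in the direction of the unknown global solution. We write $|\cdot|$ for the Euclidean norm and $B$ for its unit ball.

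**THEOREM 2.1.** *If $\kappa<\infty$, every local solution of (1.1) attains the factor $\kappa$. If the norm is $C^2$ away from the origin, then for this same body no smaller factor is valid for all $q$.*

*Proof:* Since $q^*>0$, a local solution $x$ has $\|x\|=1$ and $q(x)\ge0$. By homogeneity, $q(z)\le q(x)\|z\|^2$ for $z$ near $x$. Averaging over $z=x\pm ty$ with $y\in K$ gives $t^2q(y)\le q(x)\kappa t^2$. This proves the first assertion.

For the second, let $\|x\|=1$ and let $H$ be half the Hessian of $\|\cdot\|^2$ at $x$. Euler's identity gives $\|z\|^2=z^THz+o(|z-x|^2)$. Put $q(z)=z^THz-\varepsilon|\Pi z|^2$, where $\Pi$ is the orthogonal projection onto $x^\perp$. Then $q(z)<\|z\|^2$ for $z\ne x$ near $x$ in the plane $x+x^\perp$. Hence $x$ is a local solution with value 1. The supremum of $y^THy$ over such $x$ and over $y\in K$ is $\kappa$, so $q^*$ can be made arbitrarily close to $\kappa$. Q.E.D.

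Sets defined by many constraints have corners, and then the smoothness must come from the penalty function. Let $h$ be a homogeneous polynomial of degree $d$ that is hyperbolic in a direction $\mathbf e$. This means that $h(\mathbf e)\ne0$ and that $t\mapsto h(t\mathbf e-z)$ has only real roots for every $z$. Given a linear map $M$, let $\lambda_1(x),\dots,\lambda_d(x)$ be the roots for $z=Mx$, and suppose that

$$
K=\{x:|\lambda_j(x)|\le1,\ j=1,\dots,d\}\tag{2.1}
$$

is bounded. This includes intersections of $d$ slabs, intersections of $d/2$ centered ellipsoids, and $d\times d$ matrix constraints $-I\preceq\sum x_iA_i\preceq I$.

We use the following consequence of the Helton–Vinnikov theorem [13, 15].

(HV) For any $x,y$ there are real symmetric $d\times d$ matrices $X,Y$ such that $aX+bY$ has eigenvalues $\lambda_j(ax+by)$ for all real $a,b$.

The standard barrier function of order $\alpha\ge1$ has $\phi'(u)=-u^{-\alpha}$, and $\alpha=1$ gives the logarithm. Put

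$$
\psi(\lambda)=\phi(1-\lambda)+\phi(1+\lambda),\qquad \Psi(x)=\sum_j\psi(\lambda_j(x)),\qquad P(x,r)=-q(x)+r^\alpha\Psi(x).
$$

A *second-order point* satisfies $\nabla_xP=0$ and $\nabla_x^2P\succeq0$. Every local minimizer is such a point.

**THEOREM 2.2.** *Let $K$ be given by (2.1), let $W=2^{\alpha+1}d$, and suppose that $W\le q^*/(2\alpha r^\alpha)\le2W$. Then every second-order point of $P(\cdot,r)$ attains the factor*

$$24\,\alpha\,(2d)^{1/(\alpha+1)}.$$

*The bound persists as $r$ decreases along any continuous, piecewise $C^1$ path $x(r)$ of second-order points.*

*Proof:* Write $w=r^\alpha$, $S=q^*/(2\alpha w)$ and $v_j=1/(1-|\lambda_j(x)|)$. Let $y$ solve (1.1), and apply (HV) with $X$ diagonal. The formula for the second derivative of a trace function gives

$$
y^T\nabla^2\Psi(x)y=\sum_{i,j}\frac{\psi'(\lambda_i)-\psi'(\lambda_j)}{\lambda_i-\lambda_j}\,Y_{ij}^2,
$$

where the quotient means $\psi''(\lambda_i)$ if $\lambda_i=\lambda_j$. Since $\psi''$ is convex, the quotient is at most $\frac12(\psi''(\lambda_i)+\psi''(\lambda_j))$. Also $\sum_jY_{ij}^2\le1$ and $\psi''(\lambda_i)\le2\alpha v_i^{\alpha+1}$. The second-order condition in the direction $y$ therefore yields $\sum v_j^{\alpha+1}\ge2S$.

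The indices with $|\lambda_j|\le\frac12$ contribute at most $W\le S$ to this sum. Over the remaining indices we thus have $\sum v_j^{\alpha+1}\ge S$, and hence $\sum v_j^\alpha\ge S^{\alpha/(\alpha+1)}$. For these indices

$$\lambda_j\psi'(\lambda_j)\ge\tfrac12(1-3^{-\alpha})v_j^\alpha\ge v_j^\alpha/3,$$

and for the others $\lambda_j\psi'(\lambda_j)\ge0$. The first-order condition in the direction $x$ now gives

$$
q(x)=\frac w2\sum_j\lambda_j\psi'(\lambda_j)\ge\frac w6S^{\alpha/(\alpha+1)}=\frac{q^*}{12\alpha S^{1/(\alpha+1)}}.
$$

The bound follows from $S\le2W$.

Along a path, differentiation with respect to $w$ gives $\nabla^2P\,\dot x=-\nabla\Psi$. Hence $\dot q=w\nabla\Psi^T\dot x=-w\,\dot x^T\nabla^2P\,\dot x\le0$, so $q$ does not decrease as $r$ decreases. Q.E.D.

A method that starts with large $r$ and repeatedly halves $r^\alpha$ meets the required interval without knowing $q^*$. The next theorem shows that the bound has the right order even for the path that starts at the center.

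**THEOREM 2.3.** *Let $d\ge4$ and $1\le\alpha\le\ln d$. There is a problem with $d$ slab constraints and a continuous path of strict local minimizers $x(r)$, $r>0$, equal to the origin for large $r$, on which no point attains a factor below $\alpha d^{1/(\alpha+1)}/8$.*

*Proof:* In variables $(u,y)$, take the constraints $|u\pm y|\le1$ and $d-2$ copies of $|y|\le1$. Let $q=y^2+cu^2$ with $c=8/(\alpha d^{1/(\alpha+1)})$. Then $q^*\ge1$.

The function $\psi'(u)/u$ increases strictly from $2\alpha$ to infinity on $(0,1)$. The path stays at the origin for $w=r^\alpha\ge c/(2\alpha)$. For smaller $w$ it is $(u,0)$, where $u>0$ solves $w\psi'(u)=cu$. These points strictly minimize $P$ locally on the axis $y=0$, and $q<c$ at all of them. Since $P$ is even in $y$, it suffices to show that $P_{yy}>0$.

On the second part of the path,

$$
P_{yy}=2(cG(u)-1),\qquad G(u)=\frac{u\,[\psi''(u)+\alpha(d-2)]}{\psi'(u)}.
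$$

Put $v=1/(1-u)$, so that $\psi'\le v^\alpha$ and $\psi''\ge\alpha v^{\alpha+1}$. For $u\ge\frac15$ we obtain

$$G\ge\frac\alpha5\big(v+(d-2)v^{-\alpha}\big)\ge\frac\alpha5(d-2)^{1/(\alpha+1)}>\frac1c .$$

For $u\le\frac15$ we have $\psi'(u)/u\le\psi''(u)\le2\alpha(5/4)^{\alpha+1}\le\frac52\alpha d^{1/4}$. Thus $G\ge d^{3/4}/5$. This also exceeds $1/c$, because $\alpha d^{1/(\alpha+1)}\le d^{1/2}\ln d\le\frac32d^{3/4}$. At the origin $P_{yy}$ increases with $w$, so it is positive there as well. Q.E.D.

The logarithmic barrier thus has a factor of order $\sqrt d$, whereas $\alpha=\ln d$ gives order $\ln d$.

For scalar constraints $g_i\ge0$, the higher order need not produce a singular system. The singularity in [22, Theorem 4.1] concerns the multipliers $\mu_i$ as unknowns. With $\mu_i=\nu_i^\alpha$, in the spirit of the trajectory analysis of [8, 16], the equations become

$$\nabla q+\sum\nu_i^\alpha\nabla g_i=0,\qquad \nu_ig_i=r.$$

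At $r=0$, under strict complementarity, eliminating the inactive indices and scaling rows and columns turns their Jacobian into the usual Karush–Kuhn–Tucker matrix.

## 3. A Smooth Penalty Function for an Arbitrary Norm

We now drop all assumptions on the description of $K$. We first record some properties of $\rho$ and $D$.

The function $\rho$ is a supremum of convex functions of $t$, and $t^2\le\rho(t)\le2t+t^2$. Thus $\rho(t)/t$ is nondecreasing, and (1.2) determines a unique $t\le1$. Since $D(\beta)=\beta(\rho(t)/t)^2$,

$$
D(\beta)\le9\beta,\qquad D(a\beta)\le aD(\beta)\quad(a\ge1).\tag{3.1}
$$

We shall also need

$$
\rho(t_0)\le8(t_0/t)^2\rho(t)\qquad(0<t\le t_0\le1).\tag{3.2}
$$

To see this, put $m=\lceil t_0/t\rceil$ and use the identity

$$\Delta_yF(x)=\sum_{|j|<m}(m-|j|)\,\Delta_{y/m}F(x+jy/m)$$

with $F=\|\cdot\|^2$, $\|x\|\le1$ and $\|y\|\le t_0$. The weights sum to $m^2\le4(t_0/t)^2$. The points $x+jy/m$ have norm at most 2, so each difference is at most $4\rho(t/2)\le2\rho(t)$.

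Let $\|\cdot\|_*$ be the dual norm, $K^\circ$ its unit ball, and $V(s)=\frac12\|s\|_*^2$. For $\beta\ge1$ define

$$
Z(x)=\int_{K^\circ}e^{\beta(s^Tx-V(s))}\,ds,\qquad \Phi(x)=\frac2\beta\ln\frac{Z(x)}{Z(0)}.\tag{3.3}
$$

The penalty function $\Phi$ is smooth, even and convex, and $0\le\Phi(x)\le2\|x\|$. Let $\pi_x$ be the probability measure on $K^\circ$ whose density is proportional to the integrand. It is log-concave, and

$$
G(x):=\tfrac12\nabla^2\Phi(x)=\beta\operatorname{Cov}(\pi_x).
$$

If $s,s'$ are independent with law $\pi_x$ and $\zeta=\beta(s-s')$, then

$$
\mathbb E\,e^{\zeta^Ty}=\frac{Z(x+y)Z(x-y)}{Z(x)^2}=e^{\beta\Delta_y\Phi(x)}.\tag{3.4}
$$

**THEOREM 3.1.** *Let $\sigma=\sup\{y^TG(x)y:x\in\mathbb R^n,\ y\in K\}$. Then:*

a) *$\Delta_y\Phi(x)\le\rho(\|y\|)$ for all $x$ and $y$.*

b) *$\sigma\le\min\{\kappa,\ (e-1)D(\beta),\ \beta\}$.*

c) *If $0<\tau<1$ and $\theta=1-\tau-(2n/\beta)\ln(1/\tau)$, then $\Phi(x)\ge\theta\|x\|$ whenever $\|x\|\ge1$.*

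The use of the Prékopa–Leindler inequality below follows [5]. The bound by $\kappa$ is a form of the smoothness property of the log-Laplace transform in [9].

*Proof:* a) Let $s,s'\in K^\circ$ and $m=(s+s')/2$. Choose $w$ with $\|w\|=\|m\|_*\le1$ and $m^Tw=\|w\|^2$. Fenchel's inequality for the pairs $(s,w+y)$ and $(s',w-y)$ gives

$$
V(s)+V(s')\ge2V(m)+(s-s')^Ty-\rho(\|y\|).
$$

Hence the product of the integrands of $Z(x+y)$ at $s$ and of $Z(x-y)$ at $s'$ is at most $e^{\beta\rho(\|y\|)}$ times the square of the integrand of $Z(x)$ at $m$. The Prékopa–Leindler inequality yields $Z(x+y)Z(x-y)\le e^{\beta\rho(\|y\|)}Z(x)^2$. Now use (3.4).

b) The vector $\zeta$ is symmetric. For $y\in K$ and $t>0$, therefore,

$$
1+\beta t^2\,y^TG(x)y\le\mathbb E\cosh(t\zeta^Ty)\le e^{\beta\rho(t)}.
$$

Letting $t\to0$ gives the first bound, and choosing $\rho(t)=1/\beta$ gives the second. The third follows from $|s^Ty|\le1$.

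c) By convexity we may assume $\|x\|=1$. Choose $s_0\in K^\circ$ with $s_0^Tx=1$, and restrict the integral to $s=(1-\tau)s_0+\tau s_1$ with $s_1\in K^\circ$. Convexity of $V$ gives

$$s^Tx-V(s)\ge\tfrac12(1-\tau)+\tau s_1^Tx-V(s_1).$$

Thus $Z(x)\ge\tau^ne^{\beta(1-\tau)/2}Z(\tau x)$, and $Z(\tau x)\ge Z(0)$. Q.E.D.

## 4. Short and Long Steps

In this section we move from the origin to the boundary of $K$ by steps that raise $q$ at a controlled cost in $\Phi$.

We count real arithmetic operations, symmetric eigenvalue computations, random draws and evaluations of $\|\cdot\|$. We assume throughout that

$$B\subset K\subset RB,\qquad R=(n+1)^2.$$

Given any inner and outer radii, the ellipsoid method arranges this by a linear change of variables, in time polynomial in $n$ and the logarithm of their ratio [10]. The modulus $\rho$ is unaffected.

We use two standard algorithmic results. The dual norm can be evaluated in time polynomial in $n$ and the number of correct digits [10]. A log-concave density on a convex body can be sampled within total variation $\delta$ in time polynomial in $n$, $1/\delta$, the ratio of the outer and inner radii, and the oscillation of the logarithm of the density [17]. Consequently $\pi_x$, for $x\in K$, can be sampled within $\delta$ in time polynomial in $n$, $\beta$ and $1/\delta$.

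**LEMMA 4.1.** *Suppose that $\Phi\ge\theta>0$ wherever $\|x\|\ge1$. Let $c,\ell>0$, $b\ge1$ and $0<\eta<1$. Suppose that at each $x$ with $\|x\|<1$ a random procedure supplies, except with probability $\delta<1$, a step $y$ such that*

$$
\Delta_y\Phi(x)\le c,\qquad q(y)\ge\ell c,\qquad\|x\pm y\|\le b.\tag{4.1}
$$

*Put $N=\lceil\theta/(\eta c)\rceil$ and $v=(1-\eta)\theta\ell/b^2$. Then at most $N$ steps produce, with probability at least $\eta v/q^*-N\delta$, a point $z\in K$ with $q(z)\ge(1-\eta)v$.*

*Proof:* First let $\delta=0$. Start at $x_0=0$ and put $x_{j+1}=x_j\pm y_j$, with a fresh fair sign at each step. Stop at the first index $J$ for which $\|x_J\|\ge1$ or $J=N$, and let $z=x_J/b\in K$. Since $\Delta_yq=q(y)$,

$$
\mathbb E\,q(x_J)\ge\ell c\,\mathbb EJ,\qquad \mathbb E\,\Phi(x_J)\le c\,\mathbb EJ.
$$

If $\|x_J\|\ge1$ with probability at least $1-\eta$, the second inequality gives $c\,\mathbb EJ\ge(1-\eta)\theta$. Otherwise $J=N$ with probability at least $\eta$, and $c\,\mathbb EJ\ge\theta$. In both cases $\mathbb E\,q(z)\ge v$. Since $q(z)\le q^*$, the event $q(z)\ge(1-\eta)v$ has probability at least $\eta v/q^*$.

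For $\delta>0$, compare the walk with an ideal one in which every failed call is repeated until it succeeds. The two walks differ with probability at most $N\delta$. Q.E.D.

**THEOREM 4.2.** *For every norm, every quadratic form and $0<\eta<1$, a randomized algorithm running in time polynomial in $n$ and $1/\eta$ attains, with probability at least $2/3$, the factor*

$$\min\{(1+\eta)\kappa,\ 50D(n)\}.$$

*The algorithm is not given $\kappa$ or $\rho$.*

*Proof:* Fix $\beta$ and $\theta>0$ as in Theorem 3.1(c). Since $\Phi$ and $\nabla\Phi$ vanish at the origin, $\Phi\le\sigma$ on $K$. Hence $\theta\le\sigma$. Put

$$a=\frac{\eta\theta}{3R^2},\qquad h=\frac{\eta a^{3/2}}{3\beta^2}.$$

The samples from $\pi_x$ lie in $K^\circ\subset B$. By Hoeffding's inequality, polynomially many of them estimate $G(x)$ within $a$ in operator norm, except with probability $\delta$. Adding $2aI$ to the estimate gives a matrix $H$ with

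$$G(x)+aI\preceq H\preceq G(x)+3aI.$$

Let $u$ maximize $q$ subject to $u^THu=1$. This is an eigenvalue problem. Take the step $y=hu$.

If $x^*$ solves (1.1), then $x^{*T}Hx^*\le\sigma+3aR^2\le(1+\eta)\sigma$. Therefore

$$q(u)\ge\ell:=\frac{q^*}{(1+\eta)\sigma}.$$

The third derivative of $\Phi$ in the direction $u$ is $2\beta^2$ times a third central moment of $s^Tu$, so its absolute value is at most $16\beta^2|u|^3$. Since $|u|\le a^{-1/2}$, Taylor's theorem gives

$$
\Delta_y\Phi(x)\le h^2\big(u^TG(x)u+3\beta^2h|u|^3\big)\le h^2\big(u^TG(x)u+a|u|^2\big)\le h^2.
$$

Also $\|y\|\le|y|\le\eta$. Thus (4.1) holds with $c=h^2$ and $b=1+\eta$, and a successful walk attains the factor

$$
\frac{(1+\eta)^3}{(1-\eta)^2}\cdot\frac\sigma\theta.\tag{4.2}
$$

We make two choices of parameters.

First take $\beta=8n$, $\tau=\frac12$ and $\eta=\frac1{100}$. Then $\theta>0.32$. Theorem 3.1(b) and (3.1) give $\sigma\le8(e-1)D(n)$, so (4.2) is below $50D(n)$.

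Next take $\eta\le\frac14$, $\tau=\eta$ and $\beta=2n\eta^{-1}\ln(1/\eta)$. Then $\theta=1-2\eta$ and $\sigma\le\kappa$, so (4.2) is at most $(1+O(\eta))\kappa$. Dividing $\eta$ by an absolute constant gives the stated factor.

In both cases $\sigma\le\beta$ shows that $\eta v/q^*$ is at least a known inverse polynomial. Choose $\delta$ so that $N\delta$ is at most half of this quantity. Repeat each walk polynomially many times, and return the best feasible point found. Q.E.D.

These steps use only the Hessian of $\Phi$. More samples permit longer steps.

**THEOREM 4.3.** *There is an absolute constant $C$ with the following property. For every norm, every quadratic form and $\ln n\le k\le n$, a randomized algorithm using at most $e^{Ck}$ evaluations of the norm attains the factor $C\,D(n/k)$ with probability at least $2/3$. No bound on its other operations is asserted.*

*Proof:* Take $\beta=8n$ and $\theta=0.32$, and let $A$ be a large absolute constant. At the point $x$ draw $m=\lceil e^{Ak}\rceil$ independent copies $\zeta_1,\dots,\zeta_m$ of the vector $\zeta$ in (3.4). Let $u$ maximize $q$ on the polytope

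$$
Y=\{y:|\zeta_j^Ty|\le T,\ j=1,\dots,m\},\qquad T=2Ak,
$$

which is almost surely bounded. Take the step $u/8$. We verify the three conditions in (4.1).

*The gain.* Let $\rho(t)=k/n$, and let $x^*$ solve (1.1). By (3.4) and Theorem 3.1(a), $\mathbb E\,e^{\pm t\zeta^Tx^*}\le e^{8k}$. Markov's inequality shows that $tx^*\in Y$, except with probability $2me^{8k-T}$. In that case $q(u/8)\ge t^2q^*/64$.

*The cost.* We use the $\varepsilon$-net theorem [4] for half-spaces in $\mathbb R^n$. It states that an independent sample of size at least $C_0\varepsilon^{-1}(n\ln(1/\varepsilon)+\ln(1/\delta_0))$ meets every half-space of probability greater than $\varepsilon$, except with probability $\delta_0$. Here $C_0$ is absolute and $\varepsilon,\delta_0\le\frac12$. Since $n\le e^k$, it applies for large $A$ with $2\varepsilon=\delta_0=e^{-Ak/2}$.

On this event every nonzero $y\in Y$ has the following property: for a fresh copy $\zeta$, the variable $\xi=\zeta^Ty$ satisfies $\Pr(|\xi|>T)\le e^{-T/4}$. Now $\xi$ is symmetric and log-concave. Hence $\ln\Pr(|\xi|>w)$ is concave in $w\ge0$ and vanishes at $w=0$. It follows that $\Pr(|\xi|>w)\le e^{-w/4}$ for all $w\ge T$, and

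$$
\mathbb E\,e^{\xi/8}\le e^{T/8}+\int_T^\infty\tfrac18e^{-w/8}\,dw\le e^{Ak}.
$$

This holds in particular for $y=u$. By (3.4),

$$\Delta_{u/8}\Phi(x)\le c:=\frac{Ak}{8n}.$$

Since $D(n/k)=k/(nt^2)$, the gain is at least $\ell c$ with $\ell=q^*/(8A\,D(n/k))$.

*The length.* We have $\Phi(x\pm u/8)\le2(\Phi(x)+c)\le4+A/4$. By Theorem 3.1(c), $\|x\pm u/8\|\le b:=(4+A/4)/\theta$.

Drawing each sample within total variation $e^{-2Ak}$ costs $e^{O(k)}$ evaluations. For large $A$, a step then fails with probability $\delta\le3e^{-Ak/2}\le3n^{-A/2}$. Apply Lemma 4.1 with $\eta=\frac12$. Here $N=O(n)$, and (3.1) gives $\eta v/q^*\ge c_0/(A^3n)$ for an absolute $c_0>0$. For large $A$ this is at least $2N\delta$ for all $n\ge2$. Thus $O(n)$ repetitions suffice. The factor attained is $2q^*/v=O(D(n/k))$. Q.E.D.

## 5. Other Methods

We now show that no method based on evaluations of the norm can improve on the constant $\kappa$ or on the order $D(n/k)$. The methods may be randomized and may use unrestricted arithmetic. The objective is the fixed form $q(x)=|x|^2$.

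**THEOREM 5.1.**

a) *Let $\kappa_0>1$ and $0<\eta<1$. Suppose that a method attains a factor below $(1-\eta)\kappa_0$, with probability at least $1/2$, on every body with $\kappa\le\kappa_0$. Then in the worst case it uses at least $\frac14e^{\eta n/(2\kappa_0)}-1$ evaluations.*

b) *Let $\rho_0$ and $D_0$ belong to any norm on $\mathbb R^n$, and let $\ln n\le k\le n$. No method using at most $e^k$ evaluations attains a factor below $D_0(n/k)/200$, with probability at least $1/2$, on every body with $\rho\le4\rho_0$.*

*Proof:* Let $0<\omega<1<L\le R$, and put $\mu=\sqrt{1-\omega^2}$ and $\varepsilon=\mu/L$. For a Euclidean unit vector $u$, let $E$ be the ellipsoid with semiaxis $L$ along $u$ and all other semiaxes equal to $\omega$. Let $K=\operatorname{conv}(B\cup E)$. Then $q^*=L^2$, and

$$
\|s\|_*^2=\max\{|s|^2,\ \omega^2|s|^2+(L^2-\omega^2)(u^Ts)^2\}.\tag{5.1}
$$

If $|u^Tx|<\varepsilon|x|$, then $x/|x|$ has dual norm 1, and so $\|x\|=|x|$. For fixed $x\ne0$ and uniformly random $u$, this condition fails with probability at most $2e^{-n\varepsilon^2/2}$ [1].

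Fix the random choices of a method that uses at most $N$ evaluations, and run it on $B$. If its queries and its output all satisfy the condition, then it behaves identically on $K$. Its output, if feasible, then has $q\le1$. Averaging over $u$ and the random choices, we find a $u$ for which

$$
\Pr(\text{a factor below }L^2\text{ is attained})\le2(N+1)e^{-n\varepsilon^2/2}.\tag{5.2}
$$

Next we bound the modulus of $K$. By (5.1), $\|s\|_*^2-\omega^2|s|^2$ is convex. By conjugacy, $\Delta_y\|\cdot\|^2\le|y|^2/\omega^2$. Since $K\subset LB$,

$$
\rho(t)\le L^2t^2/\omega^2.\tag{5.3}
$$

Moreover $E\subset K\subset E/\omega$, so the parallelogram law for the norm of $E$ gives

$$
\rho(t)\le(\mu^2+t^2)/\omega^2.\tag{5.4}
$$

a) Take $\omega^2=1-\eta$ and $L^2=(1-\eta)\kappa_0$. There is nothing to prove if $L\le1$ or $\kappa_0>n$. Otherwise (5.3) gives $\kappa\le\kappa_0$, and $\varepsilon^2\ge\eta/\kappa_0$. The assertion follows from (5.2).

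b) Let $\rho_0(t_0)=k/n$. Take $L^2=D_0(n/k)/200$ and $\varepsilon^2=10k/n$. We may assume $L>1$, and $L\le R$ by (3.1). Then

$$\mu^2=\varepsilon^2L^2=\frac1{20}\Big(\frac{\rho_0(t_0)}{t_0}\Big)^2\le\frac9{20},$$

which defines $\omega$ with $\omega^2>\frac12$.

For $t\le t_0$, (5.3) and (3.2) give $\rho(t)\le2L^2t^2\le\rho_0(t)$. For all $t$, (5.4) and the monotonicity of $\rho(t)/t$ give $\rho(t)\le4\max\{\mu t,t^2\}$. When $t\ge t_0$, both $\mu t$ and $t^2$ are at most $\rho_0(t)$. Thus $\rho\le4\rho_0$ everywhere.

Finally, the right side of (5.2) is at most $4e^{-4k}<\frac12$. Q.E.D.

**COROLLARY 5.2.** *There is an absolute constant $C$ such that the following holds for $C\ln n\le k\le n$. On the class of bodies with $\rho\le4\rho_0$, the best factor attainable with $e^k$ evaluations and probability $2/3$ lies between $D_0(n/k)/200$ and $C\,D_0(n/k)$.*

*Proof:* If $\rho\le4\rho_0$, then (1.2) and (3.1) give $D(\beta)\le4D_0(4\beta)\le16D_0(\beta)$. Apply Theorem 4.3 with $k$ divided by its constant, and use (3.1) again. The lower bound is Theorem 5.1(b). Q.E.D.

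## 6. Applications

*Arbitrary symmetric bodies.* By (3.1), Theorem 4.2 gives the factor $450n$ for every norm. The $\ell_1$ norm has $\rho(t)=2t+t^2$, which is the largest possible modulus, and $D(\beta)\ge4\beta$. Hence the best factor for general bodies with $e^k$ evaluations has order $n/k$ in the range of Corollary 5.2. Between the extremes, if $\rho(t)\le ct^\gamma$ on $[0,1]$ with $1\le\gamma\le2$, then $D(n)\le c^{2/\gamma}n^{2/\gamma-1}$.

*Hyperbolic constraints.* For $p\ge2$, the $L^p$ norms and the Schatten $p$-norms have $\kappa\le p-1$ [2]. This inequality and the triangle inequality each involve only two vectors. By (HV), both therefore hold for

$$\|x\|_p=\Big(\sum_j|\lambda_j(x)|^p\Big)^{1/p}.$$

The unit ball $K_p$ of this norm and the body (2.1) satisfy $K_p\subset K\subset d^{1/p}K_p$. For $d\ge3$, take $p=2\ln d$ and $\eta=1/p$. Theorem 4.2 gives the factor $2e\ln d$ in polynomial time, provided that the roots $\lambda_j(x)$ can be evaluated. No semidefinite representation of $K$ is needed.

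*Projections and linear terms.* Passing to a section or a linear image of $K$ does not increase $\kappa$. For images, apply the defining inequality to preimages of least norm.

To maximize $q(x)+c^Tx$ on $K$, apply Theorem 4.2 to the form $q(x)+t\,c^Tx$ and the norm $(\|x\|^2+t^2)^{1/2}$, whose constant is again $\kappa$. The new optimal value is at least half of the old one. If $(x,t)$ is the output, the better of $\pm x$ has value $q(x)+|c^Tx|\ge q(x)+t\,c^Tx$. It therefore attains the factor $2(1+\eta)\kappa$.

*An isoperimetric problem.* Let $p\ge2$, and maximize a bounded quadratic functional with positive supremum subject to

$$\int_\Omega|\nabla y|^p\le1,\qquad y\in W_0^{1,p}(\Omega).$$

The first part of Theorem 2.1 does not use finite dimension, so every local solution is within the factor $p-1$ of the supremum. On any finite element subspace, Theorem 4.2 attains the factor $(1+\eta)(p-1)$, whatever the mesh.

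## 7. Discussion and Conclusions

For quadratic forms on symmetric convex bodies, the smoothness of the penalty function controls the global error. When $\kappa$ is finite, the same constant bounds the error of every local solution and marks the limit of all methods using polynomially many evaluations. For general norms the penalty function (3.3) gives the optimal relation between evaluations and error, up to absolute constants. Among the classical barriers, order $\ln d$ has a much better global guarantee than order one.

Several restrictions remain. Theorem 2.2 bounds the quality of a path of local minimizers, but not the work needed to follow it. The polynomial in Theorem 4.2 has high degree, and we make no claim of practical speed. We have not treated nonquadratic objectives, nonconvex constraints or bodies without a center of symmetry.

Finally, the polynomial-time factor $D(n)$ can exceed the optimal factor $D(n/\ln n)$ for polynomially many evaluations, by at most $\ln n$. The only expensive operation in Theorem 4.3 with $k=\ln n$ is the maximization of $q$ over a symmetric polytope with polynomially many facets. The approximation of [19] for that subproblem loses a logarithm, which cancels the gain from the longer step. Whether the gap can be closed in polynomial time is open.
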